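# Two Diffeomorphic Explanations Determine the Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffeomorphic explanation is a counterfactual found by gradient ascent in the base space of a normalizing flow. It is meant to describe a classifier. We ask what it reveals about the flow. For a generic model in any dimension $N\ge5$, we prove that the counterfactuals for only two target classes, on an open set of inputs, determine the flow there up to Möbius transformations of the base space. Neither the classifier nor the optimization paths need to be known. An analytic flow is determined everywhere up to a similarity, and within an analytic family with $L$ parameters, $L+1$ random inputs suffice. The number two is optimal: with one target class, the density near an input can be prescribed arbitrarily without changing any counterfactual.

## 1. Introduction

Suppose that a landscape is drawn in an unknown map projection and that only the streams are shown. On the ground, streams cross contour lines at right angles. This says little about the projection, particularly if the contour lines are missing. In higher dimensions one would expect it to say even less, since a stream explores only one direction out of many.

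Dombrowski, Gerken and Kessel (2021) produce such a picture for a classifier. They perform gradient ascent in the base space of a normalizing flow and return the point at which a target class reaches a given confidence. Their analysis starts from the flow and deduces properties of these counterfactuals. We study the inverse problem: *can the flow be recovered from the counterfactuals?* Since the flow encodes the distribution of its training data, this also asks what an explanation service discloses.

Two target classes probe two of the $N$ directions at each input. Nevertheless, they generically determine the geometry in all $N$ directions. The reason is that a flow is a diffeomorphism, so the metric it induces is flat.

We make three contributions:

- We show that two target classes identify a generic flow, up to the natural symmetries of gradient ascent, among all smooth flows. This holds for $N\ge5$ if the classifier is unknown and for $N\ge3$ if it is known.
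- For analytic architectures, we show that finitely many random inputs suffice.
- We show that one target class leaves the density near an input completely free, even if the classifier is known.

## 2. Counterfactual Maps

Let $X=Z=\mathbb R^N$ with $N\ge3$. A *model* $(g,f)$ consists of a flow, that is, a smooth diffeomorphism $g:Z\to X$, and a smooth classifier $f:X\to\mathbb R^K$ with class probabilities $f_k$. The density of the flow is the push-forward of the standard normal density $q_Z$.

Fix a confidence $\delta\in(\frac12,1)$ and write $F_k=f_k\circ g$. We consider gradient ascent in the limit of small learning rate,

$$\dot z=\nabla F_k(z).\tag{1}$$

Let $U_k$ be the set of inputs $x$ with $f_k(x)<\delta$ for which the solution starting at $g^{-1}(x)$ reaches $\{F_k=\delta\}$ in finite time. The image under $g$ of the arrival point is the *counterfactual* $c_k(x)$.

Two models $(g,f)$ and $(\tilde g,\tilde f)$ *agree on* a nonempty open set $U\subset X$ if their counterfactuals for the targets $k=1,2$ are defined and equal on $U$. We compare their flows through

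$$\psi=\tilde g^{-1}\circ g,\qquad C=D\psi^{T}D\psi .$$

Some ambiguity is unavoidable. The paths of (1) do not change where $C$ is a multiple of the identity. This is the case if $\psi$ is a *similarity*, $\psi(z)=sOz+m$ with $s>0$ and $O$ orthogonal. It is also the case in any region where $\psi$ is a *Möbius transformation*, a composition of similarities and inversions in spheres. Likewise, the paths do not change under an increasing reparametrization of $f_k$.

## 3. Reconstruction from Counterfactuals

A counterfactual is only the endpoint of a path, but its dependence on the input reveals the initial direction. Indeed, a nonconstant solution of (1) crosses $\{F_k=\delta\}$ transversally. Hence $U_k$ is open and the arrival time $T(z)$ is smooth. If $\phi_t$ denotes the solution map of (1), the derivative of $z\mapsto\phi_{T(z)}(z)$ is $D\phi_T$ followed by the projection along $\nabla F_k$ onto the tangent space of the level set. Its kernel is therefore the line spanned by $\nabla F_k(z)$.

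Suppose that two models agree on $U$, and put $G_k=\tilde f_k\circ g$. In the coordinate $z$, gradient ascent for the second model reads $\dot z=C^{-1}\nabla G_k$. Comparing kernels gives

$$C\,\nabla F_k=\mu_k\nabla G_k\qquad\text{on }g^{-1}(U),\quad k=1,2,\tag{2}$$

with smooth nonvanishing functions $\mu_k$.

At a single point, (2) says little about $C$. In fact, for a general Riemannian metric $\gamma$ on $X$, even $N-1$ known functions $f_k$ would not suffice. One could add $uu^T$ to $\gamma^{-1}$, for any vector field $u$ orthogonal to all $\nabla f_k$, without changing any path. Our argument uses that $C$ comes from a map $\psi$, which turns (2) into a system of differential equations.

## 4. Theoretical Analysis

A genericity assumption is necessary. If $g$ is the identity and $f$ depends only on $x_1,x_2$, then any diffeomorphism of the remaining coordinates leaves all counterfactuals unchanged. We show in Supplement A.1 that all such failures satisfy one universal differential equation. Put

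$$r=2N^2+6N+1 .$$

**Theorem 1.** *For each $N\ge3$ there is a nonzero polynomial $P_N$ in the partial derivatives of order at most $r$ of two functions, with the following property. Call a model* generic *if $P_N[F_1,F_2]\neq0$ on a dense subset of $Z$. Let $(g,f)$ be generic, and let $(\tilde g,\tilde f)$ be any model that agrees with it on $U$. Assume that $N\ge5$ or that $\tilde f=f$. Then:*

1. *On each component of $g^{-1}(U)$, the map $\psi$ is a Möbius transformation.*
2. *Near each point of $U$, the functions $\tilde f_k$ and $f_k$ have the same level sets, for $k=1,2$.*
3. *If $g$ and $\tilde g$ are real-analytic, then $\psi$ is a similarity on all of $Z$.*

The competing model need not be generic, close to the true model, or of the same architecture.

The proof counts Taylor coefficients. A generic pair $(F_1,F_2)$ has the freedom of two functions of $N$ variables. We show that the nonconformal solutions of (2) have, to leading order, the freedom of at most one. For an unknown classifier, the principal symbol of (2) gives only the bound two. The improvement comes from a substitution that exposes the Hessians of $F_1$ and $F_2$.

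For parametric models, the open set can be replaced by a finite sample (Supplement A.2).

**Theorem 2.** *Let $N\ge5$. Let $(g_\theta,f_\theta)$ be models that are jointly real-analytic in their argument and in a parameter $\theta$ from an open subset of $\mathbb R^L$. Let $(g,f)$ be a generic member of this family. For almost every choice of $L+1$ inputs in $U_1\cap U_2$, every $\theta$ that reproduces both counterfactuals of each input has the property that $g_\theta^{-1}\circ g$ is a similarity.*

With a single target class the situation is different (Supplement A.3).

**Theorem 3.** *Let $(g,f)$ be any model, let $x_0\in U_1$, and let $p$ be any smooth positive function near $x_0$. There is a flow $\tilde g$, equal to $g$ outside a compact set, whose density equals $p$ near $x_0$ and for which $(\tilde g,f)$ has the same domain $U_1$ and the same map $c_1$. If $K=2$, the counterfactuals for the second class are also unchanged at all inputs with $f_1<\delta$.*

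Thus the conclusion of Theorem 1 fails for binary classifiers, even when both targets are queried. It holds generically as soon as there are three classes.

## 5. Examples and Consequences

**Generic models:** An analytic model is generic if $P_N[F_1,F_2]$ is nonzero at one point. Genericity can come from either the classifier or the flow (Supplement A.4).

**Proposition 4.** *(a) Fix any flow and $K\ge3$. Let $f$ be a softmax network with one hidden $\tanh$ layer of width at least $\binom{N+r}{N}$. Then the model is generic for almost all weights.*

*(b) Fix a classifier for which $\nabla f_1,\nabla f_2$ are independent on a dense set. Then the model is generic for a residual set of flows in the compact-open $C^\infty$ topology.*

Part (b) includes three-class logistic regression with affinely independent weight vectors. Such a classifier sees only two linear features, yet its explanations determine a generic flow in all $N$ directions.

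**Data distribution:** In the analytic case of Theorem 1, take any $\tilde g$ that reproduces the counterfactuals. The density of $g$ is then the push-forward under $\tilde g$ of some $\mathcal N(m,s^2I)$. Explanations on an arbitrarily small open set therefore disclose the entire learned distribution up to $N+1$ numbers.

**Tangent space:** Dombrowski et al. (2021) estimate tangent spaces from the leading eigenvectors of $\gamma^{-1}=Dg\,Dg^T$. By Theorem 1, the counterfactuals determine this matrix on $U$ up to a scalar function. They therefore determine the estimated tangent spaces, with no assumption of analyticity.

## 6. Related Works

The method we study, and its description by an induced metric, are due to Dombrowski et al. (2021). It was extended to other generative models by Dombrowski et al. (2022) and Winkler et al. (2026). These works treat the forward problem. Counterfactuals have been used to extract classifiers (Aïvodji et al., 2020; Dissanayake & Dutta, 2024) and to infer membership in a training set (Pawelczyk et al., 2023). We know of no earlier result that identifies the generative model behind them.

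A nonlinear generator is not determined by its density (Hyvärinen & Pajunen, 1999). Paired observations restore identifiability in the work of Brehmer et al. (2022) and Ahuja et al. (2022), with a number of interventions that grows linearly in the latent dimension. Recent results need logarithmically many (Lee et al., 2026; arXiv:2612.07642). Those results recover individual latent variables under structural assumptions on the interventions, so they are not directly comparable to ours. We recover the latent Euclidean structure from two unknown nonlinear perturbations in every dimension $N\ge5$.

Counting jets to prove generic non-solvability is a classical technique, see Gromov (1986). A different inverse problem for flat metrics is studied by Bryant & Clelland (2019). The passage to finitely many inputs adapts an argument of Sontag (2002). Theorem 3 uses a hypersurface motion whose speed depends on the area element, of the kind studied by Bordemann & Hoppe (1998). Buchholz et al. (2022) use wave equations to study local identifiability of maps with orthogonal Jacobian columns.

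## 7. Conclusion

Counterfactuals for two target classes generically determine the flow that produced them, while those for one class leave its local density free. These are statements about exact counterfactuals of smooth models in continuous time. We give neither an efficient reconstruction algorithm nor a noise bound, and the width in Proposition 4 is far beyond practical sizes. It remains to decide whether small networks already give identifiability, and to treat unknown classifiers in dimensions three and four.

## A. Proofs

### A.1. Proof of Theorem 1

The $r$-jet of a function is its Taylor polynomial of degree $r$. Our equations are translation invariant, so we take jets at $0$. Set

$$d=\binom{N+r}{N},\qquad e=\binom{N+r-1}{N-1}=\frac{N}{N+r}\,d .$$

Here $d$ is the dimension of the space of $r$-jets. The number $e$ counts the monomials of degree exactly $r$, and also the monomials of degree at most $r$ in $N-1$ variables. Our choice of $r$ gives

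$$(2N+7)\,e<d.\tag{3}$$

We begin with two counting lemmas. The *symbol* of a linear operator $\mathcal L=\sum_iA_i(z)\partial_i+A_0(z)$ at $\zeta\in\mathbb R^N$ is the matrix $\sum_iA_i(0)\zeta_i$.

**Lemma 5.** *Let $\mathcal L$ have smooth coefficients and act on $n$-tuples $w$ of functions. Suppose that its symbol at some $\zeta\ne0$ has a kernel of dimension at most one. Then the $r$-jets of the $w$ with $\mathcal Lw=O(|z|^r)$ form a space of dimension at most $d+(n-1)e$.*

*Proof.* Choose linear coordinates in which $\zeta=(0,\dots,0,1)$. Then $A_N(0)$ has an invertible minor of size $n-1$, say in the columns of $w'=(w_1,\dots,w_{n-1})$. Up to $O(|z|^r)$, we can thus express $\partial_Nw'$ linearly through $w$, $\nabla w_n$ and the $\partial_iw'$ with $i<N$. By induction on the power of $z_N$, the $r$-jet of $w$ is determined by those of $w_n$ and $w'|_{z_N=0}$. $\square$

**Lemma 6.** *Let $\mathcal S$ be a set of smooth germs $u=(\psi,F_1,F_2,G_1,G_2)$ solving a polynomial system $\mathcal E(Du)=0$. For $u\in\mathcal S$, let $T_u$ be the space of $r$-jets that solve the linearized system at $u$ up to $O(|z|^r)$. If $\dim T_u<2d$ for all $u\in\mathcal S$, then a nonzero real polynomial vanishes on the $r$-jets of all pairs $(F_1,F_2)$ occurring in $\mathcal S$.*

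*Proof.* Let $\mathcal V$ be the complex Zariski closure of the $r$-jets of $\mathcal S$. The Taylor coefficients of $\mathcal E(Du)$ of degree below $r$ are polynomials in the $r$-jet of $u$, and they vanish on $\mathcal V$. The kernel of their differential at $u\in\mathcal S$ is the complexification of $T_u$.

Every irreducible component of $\mathcal V$ contains the jet of some $u\in\mathcal S$, and its dimension is at most that of its Zariski tangent space there. Hence $\dim\mathcal V<2d$. The projection of $\mathcal V$ to the $2d$ coordinates of $(F_1,F_2)$ therefore lies in the zero set of a nonzero polynomial. Take its real or imaginary part. $\square$

**Nondegeneracy.** Write $v_k=\nabla F_k$ and $p_k=v_k(0)$, and let $B_k$ be the Hessian of $F_k$. Let $H=\operatorname{span}(p_1,p_2)$ and $V=H^\perp$. Let $\pi$ be the orthogonal projection onto $V$, and put $S_k=\pi B_k(0)|_V$. We use two conditions:

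- **(i)** The vectors $p_1,p_2$ are independent and $p_1\cdot p_2\neq0$.
- **(ii)** If $N\ge5$, then $S_1$ has simple eigenvalues, and $\xi,S_1\xi,S_2\xi$ are independent for some $\xi\in V$.

Both are implied by the nonvanishing of a nonzero polynomial $P_0$ in the 2-jet of $(F_1,F_2)$. Indeed, the discriminant of $S_1$ and the coefficients of $\zeta\mapsto\pi\zeta\wedge S_1\pi\zeta\wedge S_2\pi\zeta$ are rational in that jet. The example $S_1=\operatorname{diag}(1,\dots,N-2)$, $S_2=S_1^2$ shows that neither the discriminant nor this map vanishes identically.

A *solution* is a germ $u$ with $D\psi$ invertible and $\nabla G_k\ne0$ that satisfies (i), (ii) and

$$(C\nabla F_k)\wedge\nabla G_k=0,\qquad k=1,2.\tag{4}$$

This is the polynomial form of (2). A solution has *type I* if $C(0)$ is not scalar and, near $0$,

$$\nabla G_k\wedge\nabla F_1\wedge\nabla F_2=0,\qquad k=1,2.\tag{5}$$

It has *type II* if $N\ge5$ and $C(0)$ does not preserve $H$. We will apply Lemma 6 to each type.

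**Linearization.** Put $M=C^{-1}$ and write the variations of the unknowns as

$$\dot\psi=D\psi\,Y,\qquad \dot F_k=a_k,\qquad \dot G_k=b_k+Y\cdot\nabla G_k .$$

This substitution is invertible on $r$-jets. We have $\dot C=(Y\cdot\nabla)C+C\,DY+DY^TC$. Differentiating (2) along $Y$ then gives

$$\dot Cv_k=C[v_k,Y]+\mu_k\nabla(Y\cdot\nabla G_k)+(Y\cdot\nabla\mu_k)\nabla G_k,$$

where $[v,Y]=(v\cdot\nabla)Y-(Y\cdot\nabla)v$. The linearization of (4) is $(\dot Cv_k+C\nabla a_k-\mu_k\nabla\dot G_k)\wedge\nabla G_k$. Applying $M$ to both factors, we obtain the equivalent system

$$\big([v_k,Y]+\nabla a_k-\mu_kM\nabla b_k\big)\wedge v_k=O(|z|^r),\qquad k=1,2.\tag{6}$$

It has $N+4$ unknown functions. In the symbol computations below, all coefficients are evaluated at $0$ and the unknowns are constants.

**Lemma 7.** *For a solution of type I and the system (4), (5), we have $\dim T_u\le d+(N+3)e$.*

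*Proof.* By (2) and (5), the symmetric matrix $M$ preserves $H$ and hence $V$. Since $M$ is not scalar, it has an eigenvector $\xi\in V$ whose eigenvalue $\lambda$ satisfies

$$Q:=(\lambda I-M)|_H\neq0 .$$

Take $\zeta=\xi+\eta$, with $0\ne\eta\in H$ to be chosen, and consider an element of the kernel of the symbol. Split $Y=Y_H+Y_V$, and define $A\in H$ by $A\cdot p_k=a_k$.

The symbol of the linearization of (5) is $(\dot G_k-A\cdot\nabla G_k)\,\zeta\wedge p_1\wedge p_2$. Hence $b_k=(A-Y)\cdot\nabla G_k$. By (2), this means

$$\mu_kb_k=E\cdot p_k,\qquad E:=C(A-Y_H)\in H .$$

The symbol of (6) now gives

$$(\eta\cdot p_k)Y+(A\cdot p_k)\zeta-(E\cdot p_k)M\zeta\in\mathbb Rp_k .\tag{7}$$

The $V$-components of (7) say that $(\eta\cdot p)Y_V+((A-\lambda E)\cdot p)\xi=0$ for all $p\in H$. Thus, for some $t\in\mathbb R$,

$$Y_V=-t\xi,\qquad A=\lambda E+t\eta,\qquad Y_H=A-ME=QE+t\eta .$$

The kernel element is therefore determined by the three numbers $(E,t)$.

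Choose $0\neq n_k\in H$ orthogonal to $p_k$, and define quadratic forms on $H$ by

$$\alpha_k(\eta)=(p_k\cdot\eta)(n_k\cdot Q\eta),\qquad\beta_k(\eta)=(p_k\cdot\eta)(n_k\cdot\eta).$$

Taking the inner product of (7) with $n_k$ yields

$$E\cdot\nabla\alpha_k(\eta)+2t\beta_k(\eta)=0,\qquad k=1,2 .\tag{8}$$

Suppose that these two equations were dependent for every $\eta$. Then $\beta_2\nabla\alpha_1=\beta_1\nabla\alpha_2$ identically. By (i), the vectors $p_1,n_1,p_2,n_2$ are pairwise nonparallel, so $\beta_1$ and $\beta_2$ are coprime. The quadratic $\beta_k$ must then divide the linear entries of $\nabla\alpha_k$, which forces $\alpha_k=0$. This gives $Qn_1=Qn_2=0$ and hence $Q=0$, a contradiction.

For some $\eta$, the equations (8) are thus independent. The kernel has dimension at most one, and Lemma 5 applies. $\square$

**Lemma 8.** *For a solution of type II and the system (4), we have $\dim T_u\le d+(2N+7)e$.*

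*Proof. Step 1: a substitution.* Let $(Y,a_k,b_k)$ satisfy (6), and put $D_k=v_k\cdot\nabla$. Since $v_1\ne0$, there are smooth germs $\tau,\sigma$ with $D_1\tau=-a_1$ and $D_1\sigma=\mu_1b_1$. Define

$$W=Y-\nabla\tau-M\nabla\sigma,\qquad a=a_2+D_2\tau,\qquad b=b_2-\mu_2^{-1}D_2\sigma .$$

The product rule gives

$$[v_k,\nabla\tau]=\nabla D_k\tau-2B_k\nabla\tau,\qquad [v_k,M\nabla\sigma]=\mu_kM\nabla(\mu_k^{-1}D_k\sigma)+R_k\nabla\sigma ,$$

with smooth matrices $R_k$ that depend only on $u$. Hence (6) becomes

$$\begin{aligned}\big([v_1,W]-2B_1\nabla\tau+R_1\nabla\sigma\big)\wedge v_1&=O(|z|^r),\\ \big([v_2,W]-2B_2\nabla\tau+R_2\nabla\sigma+\nabla a-\mu_2M\nabla b\big)\wedge v_2&=O(|z|^r).\end{aligned}\tag{9}$$

All second derivatives have cancelled. So (9) is a first-order system for the $N+4$ functions $w=(W,\tau,\sigma,a,b)$.

*Step 2: choice of $\zeta$.* For $\eta\in H$, set $B_\eta=(\eta\cdot p_2)B_1-(\eta\cdot p_1)B_2$ and $S_\eta=\pi B_\eta|_V$. We claim that

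$$\Omega(\xi,\eta)=\xi\wedge\pi M(\xi+\eta)\wedge\pi B_\eta(\xi+\eta)$$

does not vanish identically on $V\times H$. Suppose that it does.

The part of $\Omega$ that is linear in $\eta$ gives $\xi\wedge\pi M\xi\wedge S_k\xi=0$ for $k=1,2$. By (ii), the vectors $\xi,S_1\xi,S_2\xi$ are independent for a dense set of $\xi$. It follows that $\xi\wedge\pi M\xi=0$ for these $\xi$, and so for all $\xi$.

The part that is quadratic in $\eta$ now gives

$$\xi\wedge m\wedge S_\eta\xi=0\quad\text{for all }\xi\in V,\qquad m:=\pi M\eta .\tag{10}$$

Since $M$ does not preserve $H$, we have $m\neq0$ for a dense set of $\eta$. Fix such an $\eta$. Replacing $\xi$ by $\xi+m$ in (10) shows that $\xi\wedge m\wedge S_\eta m=0$ for all $\xi$. As $\dim V\ge3$, the vector $m$ is an eigenvector of $S_\eta$. The symmetric map $S_\eta$ thus preserves $V\cap m^\perp$, and by (10) every nonzero vector of this space is an eigenvector. Hence $S_\eta$ has a repeated eigenvalue.

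By continuity, this holds for every $\eta$. Choosing $\eta\cdot p_1=0$ and $\eta\cdot p_2=1$ gives $S_\eta=S_1$, which contradicts (ii). The claim follows, and we fix $\zeta=\xi+\eta$ with $\Omega(\xi,\eta)\ne0$ and $\eta\cdot p_k\ne0$ for both $k$.

*Step 3: the symbol.* An element of the kernel of the symbol of (9) with $\sigma=0$ satisfies

$$(\eta\cdot p_1)W-2\tau B_1\zeta\in\mathbb Rp_1,\qquad(\eta\cdot p_2)W-2\tau B_2\zeta+a\zeta-\mu_2bM\zeta\in\mathbb Rp_2 .$$

Eliminating $W$ and projecting onto $V$ gives

$$2\tau\,\pi B_\eta\zeta+(\eta\cdot p_1)\big(a\xi-\mu_2b\,\pi M\zeta\big)=0 .$$

Since $\Omega\neq0$, we get $\tau=a=b=0$, and then $W\in\mathbb Rp_1\cap\mathbb Rp_2=\{0\}$. The full kernel therefore has dimension at most one.

By Lemma 5, the $r$-jets of $w$ lie in a space of dimension at most $d+(N+3)e$. They determine the $(r-1)$-jets of $(Y,a_k,b_k)$ linearly. The terms of degree $r$ contribute at most $(N+4)e$ further dimensions. $\square$

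*Proof of Theorem 1.* By (3) and Lemmas 6–8, there are nonzero polynomials $P_{\rm I}$ and $P_{\rm II}$ that vanish on the $r$-jets of $(F_1,F_2)$ for all solutions of type I and type II respectively. Put $P_N=P_0P_{\rm I}P_{\rm II}$, with $P_{\rm II}=1$ if $N<5$.

Let $\mathcal O\subset g^{-1}(U)$ be the open set on which $P_N[F_1,F_2]\neq0$ and $C$ is not scalar. By (2), the two models give a solution at each point of $\mathcal O$. There, $C$ preserves $\operatorname{span}(\nabla F_1,\nabla F_2)$. If $\tilde f=f$, this follows from (2), and if $N\ge5$, it follows from $P_{\rm II}\ne0$. Thus (5) holds throughout $\mathcal O$, and each point of $\mathcal O$ gives a solution of type I. Since $P_{\rm I}\neq0$ on $\mathcal O$, this set is empty.

By genericity and continuity, $C$ is scalar on all of $g^{-1}(U)$. Liouville's theorem states that a smooth conformal map on a connected open subset of $\mathbb R^N$, $N\ge3$, is a Möbius transformation. This proves the first assertion. Equation (2) now says that the nonzero vectors $\nabla F_k$ and $\nabla G_k$ are parallel, which proves the second.

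If both flows are analytic, so is $\psi$. It then equals a single Möbius transformation everywhere away from the possible pole of that transformation. As $\psi$ is continuous on $Z$, there is no pole, and $\psi$ is a similarity. $\square$

### A.2. Proof of Theorem 2

Call $\theta$ *wrong* if $g_\theta^{-1}\circ g$ is not a similarity. We must show that almost every sample excludes all wrong parameters at once.

The function $h(x,\theta)=(c_k^\theta(x)-c_k(x))_{k=1,2}$ has an open domain. It is analytic there, by analytic dependence of solutions of ODEs and the implicit function theorem. If $\theta$ is wrong, Theorem 1 shows that $h(\cdot,\theta)$ vanishes on no open set. Each of its zeros $x$ therefore has finite order. So some $x$-derivative $\ell$ of a component of $h$, possibly of order zero, satisfies $\ell(x,\theta)=0$ and $\nabla_x\ell(x,\theta)\ne0$.

For each of the countably many choices $\ell_0,\dots,\ell_L$ of such derivatives, the set

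$$\{(x_0,\dots,x_L,\theta):\ \ell_i(x_i,\theta)=0,\ \nabla_x\ell_i(x_i,\theta)\ne0\ \text{ for all }i\}$$

is a manifold of dimension $N(L+1)+L-(L+1)=N(L+1)-1$. Its projection to $(x_0,\dots,x_L)$ is a null set. These projections cover all samples that are consistent with a wrong parameter. $\square$

### A.3. Proof of Theorem 3

We use the local existence theorem for symmetric hyperbolic systems (Kato, 1975; Taylor, 2011, Chapter 16). Consider $\partial_tw=\sum_iA_i(t,y,w)\partial_{y_i}w+A_0(t,y,w)$ with zero initial data. Suppose that the matrices $A_i$ are symmetric, and that all coefficients are smooth for $|w|\le\rho$ and compactly supported in $y$. Then there is a unique smooth solution for a short time. This time, and bounds on the $y$-derivatives of the solution, depend only on $\rho$, the support, and bounds on the $(y,w)$-derivatives of the coefficients.

**Lemma 9.** *The same conclusion holds for $\partial_tu=\Psi(t,y,u,\partial_1u,\dots,\partial_{N-1}u)$ if the matrices $\Psi_i=\partial\Psi/\partial(\partial_iu)$ are symmetric.*

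*Proof.* Replace $\partial_ju$ by new unknowns $u_j$, and add the equations $\partial_tu_j=\sum_i\Psi_i\partial_iu_j+\Psi_uu_j+\Psi_{y_j}$. The resulting system is symmetric hyperbolic. The defects $\omega_j=u_j-\partial_ju$ and $\omega_{ij}=\partial_iu_j-\partial_ju_i$ satisfy

$$\partial_t\omega_j=\sum_i\Psi_i\omega_{ij}+\Psi_u\omega_j,\qquad\partial_t\omega_{lj}=\sum_i\Psi_i\partial_i\omega_{lj}+(\text{terms linear in }\omega).$$

The second equation follows from the first, using $\omega_{lj}=\partial_l\omega_j-\partial_j\omega_l$ and $\partial_l\omega_{ij}-\partial_j\omega_{il}=\partial_i\omega_{lj}$. This is a homogeneous symmetric hyperbolic system with zero data, so $\omega=0$. $\square$

*Proof of Theorem 3.* Write $F=F_1$, $z_0=g^{-1}(x_0)$ and $t_0=F(z_0)<\delta$. We construct a compactly supported diffeomorphism $\psi$ with

$$C\nabla F\parallel\nabla F\ \text{ on }\{F\le\delta\},\qquad q_Z(\psi)\det D\psi=(p\circ g)\,|\det Dg|\ \text{ near }z_0 .\tag{11}$$

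Then $\tilde g=g\circ\psi^{-1}$ has density $p$ near $x_0$. On $\{F\le\delta\}$, its ascent field $C^{-1}\nabla F$ is a multiple of $\nabla F$ by a factor between two positive constants. Ascent and descent paths in this set are thus unchanged, which gives both assertions about counterfactuals.

*Step 1: coordinates.* Thicken the path from $z_0$ to an embedded cylinder $\Phi:I\times\mathbb D\to Z$. Here $I=[t_0-T,\delta+T]$ with $T$ small, $\mathbb D\subset\mathbb R^{N-1}$ is a small closed ball, and

$$\Phi(t_0,0)=z_0,\qquad F(\Phi(t,y))=t,\qquad\partial_t\Phi=\nabla F/|\nabla F|^2,\qquad\det D\Phi>0 .$$

For $\Gamma=\psi\circ\Phi$, the first condition in (11) says that $\partial_t\Gamma$ is orthogonal to all $\partial_{y_i}\Gamma$ for $t\le\delta$. The second says that $q_Z(\Gamma)\det D\Gamma=m_1$ near $(t_0,0)$, for a given smooth positive function $m_1$. We may assume that $m_1$ is defined on the whole cylinder. Put $m_0=q_Z(\Phi)\det D\Phi$.

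*Step 2: prescribing the density.* Define the normal vector $n=n(\Gamma)$ by $\xi\cdot n=\det(\xi,\partial_{y_1}\Gamma,\dots,\partial_{y_{N-1}}\Gamma)$. All cutoffs below are smooth with values in $[0,1]$. Let $\beta(y)$ be supported in the interior of $\mathbb D$ and equal to one near $0$. Let $\chi$ vanish on $(-\infty,-\frac12]$ and equal one on $[-\frac14,\infty)$. For small $\epsilon>0$, put $m=m_0+\chi((t-t_0)/\epsilon)(m_1-m_0)$ and consider

$$\partial_t\Gamma=\beta\,\frac{m}{q_Z(\Gamma)}\,\frac{n}{|n|^2}+(1-\beta)\,\partial_t\Phi,\qquad\Gamma=\Phi\ \text{ at }t=t_0-\epsilon .\tag{12}$$

Let $\{\nu_i\}$ be the basis of $n^\perp$ dual to $\{\partial_{y_i}\Gamma\}$. The derivative of $n$ with respect to the column $\partial_{y_i}\Gamma$ is $n\nu_i^T-\nu_in^T$. That of $n/|n|^2$ is therefore

$$-\big(n\nu_i^T+\nu_in^T\big)/|n|^2 ,$$

which is symmetric. Lemma 9 applies to $u=\Gamma-\Phi$, with bounds independent of $\epsilon$.

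For small $\epsilon$, the solution exists on $|t-t_0|\le\epsilon$, with $\partial_tu$ bounded and $u,\partial_yu=O(\epsilon)$. It vanishes outside the support of $\beta$. It also vanishes for $t\le t_0-\epsilon/2$, because $\Phi$ solves (12) when $m=m_0$. Moreover,

$$\det D\Gamma=\beta m/q_Z(\Gamma)+(1-\beta)\,\partial_t\Phi\cdot n>0 .$$

The orthogonality condition holds for $y$ near $0$, and the density condition holds near $(t_0,0)$.

*Step 3: extending the level sets.* For small $\epsilon$, each hypersurface $\Gamma(t,\mathbb D)$ is a graph $\{\Phi(h(t,y),y):y\in\mathbb D\}$. The derivative $\partial_th$ is bounded uniformly in $\epsilon$, and it is positive because $\det D\Gamma>0$.

Let $\kappa_1$ equal one up to $t_0+\epsilon/2$ and vanish from $t_0+3\epsilon/4$ on. Let $\kappa_2$ be independent of $\epsilon$, equal one up to a time beyond $t_0$, and vanish from $(t_0+\delta)/2$ on. Extending the integrand by zero, define on $I\times\mathbb D$

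$$\hat h(t,y)=t+\kappa_2(t)\int_{t_0-\epsilon}^t\kappa_1(s)\big(\partial_sh(s,y)-1\big)\,ds .$$

For $|t-t_0|\le\epsilon$ we have $\partial_t\hat h=\kappa_1\partial_th+1-\kappa_1>0$. Elsewhere, $\partial_t\hat h=1+O(\epsilon)$. Hence $\hat F(\Phi(\hat h(t,y),y))=t$ defines a smooth function without critical points on the cylinder. It equals $F$ near the side, for $F\le t_0-\epsilon/2$, and for $F\ge(t_0+\delta)/2$.

Let $\hat\Gamma$ solve $\partial_t\hat\Gamma=(\nabla\hat F/|\nabla\hat F|^2)(\hat\Gamma)$ with $\hat\Gamma=\Phi$ at the bottom of the cylinder. It is a diffeomorphism onto the cylinder, equals $\Phi$ near the bottom and the side, and satisfies the orthogonality condition everywhere. For $y$ near $0$ and $t_0-\epsilon\le t\le t_0+\epsilon/2$, the curve $\Gamma(\cdot,y)$ solves the same ODE with the same initial value. So $\hat\Gamma=\Gamma$ near $(t_0,0)$.

*Step 4: closing up above the threshold.* The $y$-component $\varphi_t$ of $\Phi^{-1}\hat\Gamma(t,\cdot)$ is an isotopy of $\mathbb D$ that starts at the identity and is fixed near $\partial\mathbb D$. For $t\ge\delta$ we have $\hat\Gamma(t,y)=\Phi(t,\varphi_t(y))$, and no orthogonality is required for $t>\delta$. There we replace $\varphi_t$ by $\varphi_{\vartheta(t)}$, where $\vartheta:[\delta,\delta+T]\to I$ is smooth, equals $t$ near $\delta$, and equals $t_0-T$ near $\delta+T$.

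Now $\psi=\hat\Gamma\circ\Phi^{-1}$ extends by the identity to a diffeomorphism of $Z$ that satisfies (11). $\square$

### A.4. Proof of Proposition 4

It suffices to obtain $P_N[F_1,F_2](z)\neq0$ at each point $z$ of a countable dense set. Fix such a point.

(a) We use the differentiation argument of Leshno et al. (1993). The $r$-jets at $g(z)$ of the functions $\tanh(w\cdot x+b)$ span a finite-dimensional, hence closed, space. This space contains their $w$-derivatives at $w=0$, which are the jets of $x^\alpha\tanh^{(|\alpha|)}(b)$. So it contains all $r$-jets, and some $d$ neurons form a basis.

The logits can therefore have arbitrary $r$-jets. Since $K\ge3$, the jets of $(f_1,f_2)$, and thus of $(F_1,F_2)$, fill an open set. Consequently $P_N[F_1,F_2](z)$ is a nonzero analytic function of the weights, and its zero set is null.

(b) The set of flows with $P_N[F_1,F_2](z)\ne0$ is open. To see that it is dense, first translate $g$ slightly so that $(f_1,f_2)$ is a submersion at $g(z)$. Adding small polynomials times a fixed cutoff to $g$ then gives flows whose $r$-jets at $z$ fill an open set. Composition with a submersion is an open map on jets, and the nonzero polynomial $P_N$ cannot vanish on an open set. $\square$
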